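# Contextual-Bandit Based Personalized Recommendation with Fading User Interests

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit problem with disjoint linear payoffs is studied under the assumption that interest in an item can only fade. Each of $K$ arms has a piecewise-stationary preference vector in $\mathbb R^d$ that never increases. The arms undergo $S$ changes in total, each at its own times. Without contexts, fading guarantees that an old upper confidence bound remains valid. With contexts this fails, because a fading item shown to a drifting audience can look stationary. For every $d\ge2$ and all sufficiently long horizons $T$, the minimax regret is shown to be
$$\sqrt{\frac{KST}{\min\{K,S\}^{1/d}}}$$
up to factors polynomial in $d$ and $\log T$. The dimension therefore enters the exponent although the model is linear. The upper bound is attained without knowledge of $S$ and without assumptions on the size or spacing of the changes.

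## 1 Introduction

Contextual bandits are a standard model of personalized recommendation. At each time the system sees the features of a user, recommends an item (an arm), and observes a reward. In the disjoint payoff model (Li et al. 2010), the expected reward is the inner product of the user's features with a preference vector that belongs to the arm.

Xu et al. (2020) let each preference vector change at its own times. Their PSLinUCB algorithm restarts only the arm whose predictions have gone wrong, and it never forces exploration. Their regret bound, however, concerns a modified algorithm that explores all arms in turn and restarts them together. When the arms change one at a time, this bound has order $\sqrt{KST}$, so every change is charged to the whole catalogue.

Their main application is news, where it is natural to assume that items only lose appeal. One might then expect a change to be charged only to the arm that changed. An arm that looked poor can only have become worse, so there seems to be nothing to monitor, and regret of order $\sqrt{(K+S)T}$ seems within reach. We ask whether this is so.

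The following example shows the difficulty. Let users be mixtures $(1-u,u)$ of two types, and let a preference vector fall from $(0.4,1)$ to $(0,0.6)$. Users with $u=0$ arrive before the change and have mean reward $0.4$. Users with $u=1/2$ arrive after it and have mean reward $0.3$. The constant vector $(0.4,0.2)$ fits these data perfectly and predicts $0.2$ at $u=1$. The true value is $0.6$. A decrease has caused an underestimate that no test on the collected data can reveal.

### 1.1 Main Results

We determine the cost of this effect. Put
$$\Psi=\Psi(K,S)=\frac{KS}{\min\{K,S\}^{1/d}}=\max\{K,S\}\,\min\{K,S\}^{1-1/d}.$$
Theorem 1 gives an algorithm with regret $\tilde O(d^4\sqrt{\Psi T})$. Theorem 2 shows that every algorithm has regret $\Omega(\sqrt{\Psi T/d})$ once $T\ge(4d)^{2d-2}KS^3$.

For example, let $S=K$. The hoped-for rate is $K^{1/2}\sqrt T$, and the usual switching rate is $K\sqrt T$. The true rate is $K^{3/4}\sqrt T$ for two user types and $K^{5/6}\sqrt T$ for three. Once $d\ge\log_2\min\{K,S\}$, we have $\Psi\ge KS/2$, and the rate is again that of switching bandits.

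The main tool is a confidence bound that remains valid after any $s$ undetected decreases, at a sample cost proportional to $s^{d-1}$.

### 1.2 Related Work

For context-free bandits with $\Upsilon$ stationary segments, the minimax regret is $\tilde\Theta(\sqrt{K\Upsilon T})$, even when $\Upsilon$ is unknown (Auer, Gajane, and Ortner 2019). Chen et al. (2019) and Wei and Luo (2021) extend this adaptivity to contextual and linear problems. Hu et al. (2026) treat drifting linear models with changing action sets. Besson et al. (2022) count changes arm by arm, and Levy, Touitou, and Rosenberg (2026) exploit known classes of arms with separate change budgets. None of these works uses the direction of the changes.

Decreasing rewards are studied under the name of rotting bandits. The closest work is Seznec et al. (2020). Without contexts, they attain $\tilde O(\sqrt{K\Upsilon T})$ with no forced exploration, and they show that this rate is optimal in terms of $\Upsilon$. In the contextual and linear rotting models of Clerici, Laforgue, and Cesa-Bianchi (2023) and Ishikawa et al. (2026), decay is caused by the learner's own actions. We know of no earlier bound that improves polynomially on $\sqrt{KST}$ in our model, and of no lower bound that excludes $\sqrt{(K+S)T}$.

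Several ingredients are borrowed:

- Sorting observations by accuracy level follows Auer (2002).
- Randomly launched checks at many scales follow Auer, Gajane, and Ortner (2019).
- Comparing rewards with an optimistic index follows Wei and Luo (2021).
- Levy, Touitou, and Rosenberg (2026) also separate learning data from monitoring data.
- The mean-residual test is a many-window form of the test of Xu et al. (2020).

The new ingredients are the certificate of Section 3.1, its analysis in Lemmas 1 and 2, and the construction in Lemma 5.

## 2 Problem Formulation

There are $K\ge2$ arms and $T\ge4$ rounds. At time $t$ the learner observes a nonempty set $\mathcal A_t\subseteq[K]$ and a user vector $x_t$ in the probability simplex of $\mathbb R^d$, where $d\ge2$. Such a vector describes soft membership in $d$ user types, as in the LastFM experiment of Xu et al. (2020). The learner plays $a_t\in\mathcal A_t$ and receives
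$$r_t=\mu_{a_t}(t)+\eta_{t,a_t},\qquad \mu_a(t)=x_t^\top\theta_a(t),\qquad \theta_a(t)\in[0,1]^d .$$
The variables $\eta_{t,a}$ are independent, centered and 1-sub-Gaussian. The sequences $x_t$, $\mathcal A_t$ and $\theta_a(t)$ are arbitrary but fixed in advance. Let $a_t^*$ be a best available arm, with ties broken by a fixed rule, and let $\mu^*(t)$ be its mean. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big(\mu^*(t)-\mu_{a_t}(t)\big).$$

### 2.1 Fading Disjoint Payoff Model

An instance is *fading* if $\theta_a(t+1)\le\theta_a(t)$ coordinatewise for all $a$ and $t$. Equivalently, no user's expected reward from any arm ever increases. A *change* is a pair $(a,t)$ with $\theta_a(t+1)\ne\theta_a(t)$. The number of changes is at most an integer $S\ge1$.

### 2.2 Comparisons with Existing Models

Apart from the normalization, this is the disjoint model of Xu et al. (2020) with a sign constraint on the changes. Their bound depends on the number of global stationary segments, which is $S+1$ when $S$ changes occur at distinct times. Their analysis also needs changes that are large and well separated, which we do not assume. If $x_t$ is constant, the model is the restless rotting model of Seznec et al. (2020), with changes counted per arm.

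## 3 FadeLinUCB Algorithm under the Fading Disjoint Payoff Model

The algorithm has an integer *tolerance* $s\ge0$. The index of an arm remains optimistic as long as the arm has changed at most $s$ times since its last restart. Optimism can then fail in at most $S/(s+1)$ of the periods between restarts, and only these failures require monitoring.

A noiseless calculation suggests the price of tolerance. Suppose that an arm returns $0$ on $x_1,\dots,x_n$. Suppose also that for each $j$, some decreasing path of real vectors with at most $s$ changes fits the first $j-1$ observations and is then positive at $x_j$. By fading, all $s+1$ linear forms on this path are positive at $x_j$. Their product therefore vanishes at $x_1,\dots,x_{j-1}$ but not at $x_j$. These $n$ products are linearly independent, so $n\le\binom{s+d}{d-1}$.

This suggests balancing $(K+S)s^{d-1}$ against $KS/s$, which gives $s\approx\min\{K,S\}^{1/d}$. Products of linear forms are too sensitive to noise for our purpose, so the algorithm uses eigenvalues instead.

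We use the constants
$$L=\lceil\log_2(10dT)\rceil,\quad Q=2dL,\quad \beta=5\sqrt{dL},\quad \Lambda=4dQ,\quad \kappa=\sqrt{5d\Lambda},$$
$$G=6(1+\kappa),\quad B=\lceil16\beta^2G^{2d}\rceil,\quad \Gamma=400dL^3G^2,\quad\gamma=5\beta\sqrt Q,\quad \varepsilon_\ell=2^{-\ell}.$$
Note that $\Gamma=O(d^4L^4)$ and $\gamma=O(dL)$. We write $\lambda_k(V)$ for the $k$-th largest eigenvalue of $V$, with $\lambda_{d+1}(V)=0$, and $\|h\|_V=\sqrt{h^\top Vh}$.

The algorithm first replaces $x_t$ by $(1-1/T)x_t+\mathbf 1/(dT)$. In this section and in the proof of Theorem 1, $x_t$, $\mu_a(t)$ and $a_t^*$ refer to the replaced vectors. This moves each mean by at most $1/T$ and the regret by at most $2$.

### 3.1 Parameter Estimation and Arm Selection

**Cells and lists.** Suppose $s\ge1$. For a context $x$, let $D$ be the diagonal matrix of powers of two for which $z=Dx\in[1,2)^d$. We call $D$ the *cell* of $x$. There are at most $L^d$ cells. If $s=0$, there is a single cell, $D=\mathbf I_d$, and $z=x$.

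Each arm keeps a chronological list of observations for each cell and each level $\ell\ge1$. A *restart* empties the lists of the arm. An *epoch* of an arm is a maximal time interval without a restart of that arm. For a set $I$ of observations, put $V_I=\mathbf I_d+\sum_{i\in I}z_iz_i^\top$.

**Certificates.** If $s=0$, a level-$\ell$ list $I$ *certifies* $x$ when $3\beta\|x\|_{V_I^{-1}}\le\varepsilon_\ell$.

If $s\ge1$, we use $d$ nested sliding windows. Put
$$N=2dL(s+1),\qquad \omega_k=B\,4^\ell N^{k-1}\quad(1\le k\le d).$$
Let $J_k$ consist of the last $\omega_k$ entries of the list, and let $V_k=V_{J_k}$. For $k\ge2$, the window $J_k$ consists of $N$ consecutive *blocks* of length $\omega_{k-1}$, the last of which is $J_{k-1}$. The list certifies a context $x$ of its cell when it has at least $\omega_d$ entries and the following two conditions hold.

- **(C1)** For $1\le k\le d$, we have $\omega_k\|z\|^2_{V_k^{-1}}\le\Lambda$.
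- **(C2)** For $2\le k\le d$, at least $s+1$ blocks $I\ne J_{k-1}$ of $J_k$ satisfy $\lambda_k(V_I)\ge\lambda_k(V_{k-1})/2$.

Let $\ell_a(t)$ be the smallest level at which the list of arm $a$ in the cell of $x_t$ does not certify $x_t$. A certifying list has at least $4^\ell$ entries, so $\ell_a(t)\le L$.

**Index.** Let $\Theta_a$ be the set of $\theta\in[0,1]^d$ such that every run $I$ of consecutive entries, in every list of arm $a$, satisfies
$$\Big|\sum_{i\in I}(r_i-x_i^\top\theta)\Big|\le\beta\sqrt{|I|},\qquad \Big\|\sum_{i\in I}z_i(r_i-x_i^\top\theta)\Big\|_{V_I^{-1}}\le\beta. \tag{1}$$
The index of arm $a$ is
$$U_a(t)=\min_{\theta\in\Theta_a}x_t^\top\theta+2\varepsilon_{\ell_a(t)}\in[0,2].$$
Let $b_t$ maximize $U_a(t)$ over $\mathcal A_t$, and put $U(t)=U_{b_t}(t)$.

### 3.2 Change Detection and Model Update

If $\Theta_a$ becomes empty, an *alarm* is raised and arm $a$ is restarted.

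Failures of optimism are found by *audits*. An audit is labelled by a triple $(\ell,t_0,a)$, consisting of a level $1\le\ell\le\ell_0=\lceil\frac12\log_2T\rceil$, a launch time and an arm. It keeps its own observations $I$, with $z_i=x_i$, and the ridge estimate $\hat\theta=V_I^{-1}\sum_{i\in I}r_ix_i$. It *requests* round $t$ if $a\in\mathcal A_t$ and
$$x_t^\top\hat\theta+2\beta\|x_t\|_{V_I^{-1}}\ge U(t)+\varepsilon_\ell .$$
After each observation, the audit is *dropped* if
$$\sum_{t\in I}\big(r_t-U(t)\big)<|I|\,\varepsilon_\ell-\gamma\sqrt{|I|}. \tag{2}$$
It *succeeds* if it collects $n_\ell=\lceil4\gamma^2/\varepsilon_\ell^2\rceil$ observations without being dropped.

The algorithm runs in *phases*, each with a guess $\hat S$ of $S$ and the parameters
$$s=\Big\lfloor\frac{\min\{K,\hat S\}^{1/d}}{\Gamma}\Big\rfloor,\qquad H=\frac{\hat S}{s+1}\ge1,\qquad q_\ell=\varepsilon_\ell\sqrt{\frac H{KT}}. \tag{3}$$

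**Algorithm 1: FadeLinUCB**

Start a phase with $\hat S=1$. At the start of each phase, set the parameters by (3), restart all arms and delete all audits. For $t=1,\dots,T$:

1. Observe $x_t$ and $\mathcal A_t$. Compute $b_t$ and $U(t)$.
2. For every arm $a$ and level $\ell\le\ell_0$, draw $Z_{\ell,t,a}$ uniformly from $[0,1]$. Launch the audit $(\ell,t,a)$ if $Z_{\ell,t,a}\le q_\ell$.
3. Toss a fair coin to choose between the following two types of round.
   - *Learning round.* Play $b_t$. Append the observation to its list of level $\ell_{b_t}(t)$ in the cell of $x_t$. If $\Theta_{b_t}=\emptyset$, raise an alarm and restart $b_t$.
   - *Monitoring round.* If no audit requests the round, play $b_t$ and discard the reward. Otherwise the requesting audit with the lexicographically first label *obtains* the round. Play its arm and give the observation to that audit alone. If it succeeds, restart its arm and delete all audits.
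4. If the phase has had more than $\hat S$ alarms or more than $H$ successes, double $\hat S$ and start a new phase.

Each round needs polynomially many matrix operations and convex programs in $d$ variables.

### 3.3 Regret Analysis

**Theorem 1.** *There is an absolute constant $C$ such that, on every fading instance with at most $S$ changes, FadeLinUCB satisfies*
$$R(T)\le C\,d^4(\log T)^C\sqrt{\Psi(K,S)\,T}.$$

*Proof.* See Appendix A.

**Remark 1.** For fixed $d$, the bound improves on $\sqrt{KST}$ by the factor $\min\{K,S\}^{1/(2d)}$, up to logarithms. The number of cells and the window lengths are exponential in $d$. The division by $\Gamma$ in (3) absorbs these factors, so only a polynomial in $d$ remains.

## 4 Lower Bound under the Fading Disjoint Payoff Model

For the lower bound, the user vector counts time in base $b$ with $d-1$ digits. Along this path, an arm can stay exactly level with the others, rise above them for one step, and then return. It needs only $(d-1)(b-1)$ changes to do so, all of them decreases. About $b^d$ changes therefore create $b^{d-1}$ separate searches for a best arm.

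**Theorem 2.** *Let $d,K\ge2$, $S\ge1$ and $T\ge(4d)^{2d-2}KS^3$. For every algorithm there is a fading instance with at most $S$ changes, standard Gaussian noise and $\mathcal A_t=[K]$, on which*
$$R(T)\ge\frac1{64}\sqrt{\Psi(K,S)\,T/d}.$$
*This holds even if the algorithm knows $S$ and the whole sequence of users in advance.*

*Proof.* See Appendix F.

**Remark 2.** For $d=2$, the two theorems give the minimax rate $\tilde\Theta\big(\sqrt{T(K\sqrt S+S\sqrt K)}\big)$. Two user types already rule out $\tilde O(\sqrt{(K+S)T})$.

## 5 Conclusions and Future Work

Fading interests reduce the cost of arm-specific changes, but a change still cannot be charged to one arm alone. The saving is a factor $\min\{K,S\}^{1/(2d)}$, and it disappears once the number of user types is logarithmic.

The results concern rates, and the constants of the algorithm are too large for practical use. The exact polynomial dependence on $d$ and the rate for short horizons remain open. The lower bound uses a drifting population, so it would also be interesting to find the rate for identically distributed users.

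## References

- Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Auer, P. 2002. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. 2002. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Auer, P.; Gajane, P.; and Ortner, R. 2019. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.
- Besson, L.; Kaufmann, E.; Maillard, O.-A.; and Seznec, J. 2022. Efficient change-point detection for tackling piecewise-stationary bandits. *JMLR*.
- Chen, Y.; Lee, C.-W.; Luo, H.; and Wei, C.-Y. 2019. A new algorithm for non-stationary contextual bandits: efficient, optimal, and parameter-free. *COLT*.
- Clerici, G.; Laforgue, P.; and Cesa-Bianchi, N. 2023. Linear bandits with memory: from rotting to rising. arXiv:2302.08345.
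- Hu, Z.; Yao, Y.; Zhang, J.; and Zhou, Z. 2026. Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891.
- Ishikawa, S.; Loyola, P.; Chung, Y.; and Liu, Y. C. 2026. Progressive content refinement with decaying reward joint LinUCB. arXiv:2608.06750.
- Levy, O.; Touitou, N.; and Rosenberg, A. 2026. Nonstationary multi-armed bandits with heterogeneous arm classes. arXiv:2611.37460.
- Li, L.; Chu, W.; Langford, J.; and Schapire, R. 2010. A contextual-bandit approach to personalized news article recommendation. *WWW*.
- Seznec, J.; Ménard, P.; Lazaric, A.; and Valko, M. 2020. A single algorithm for both restless and rested rotting bandits. *AISTATS*.
- Wei, C.-Y., and Luo, H. 2021. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*.
- Xu, X.; Dong, F.; Li, Y.; He, S.; and Li, X. 2020. Contextual-bandit based personalized recommendation with time-varying user interests. *AAAI*. arXiv:2003.00359.

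## Appendices

### A Proof of Theorem 1

Since $R(T)\le T$, we may assume $d,K,S\le T$. The symbol $\lesssim$ hides absolute constants and absolute powers of $\log T$.

We use Theorem 1 and Lemma 11 of Abbasi-Yadkori, Pál, and Szepesvári (2011). Let $W_n=\mathbf I+\sum_{i\le n}z_iz_i^\top$. If the $z_i$ are predictable and the $\eta_i$ are conditionally centered and 1-sub-Gaussian, then with probability at least $1-\delta$,
$$\Big\|\sum_{i\le n}z_i\eta_i\Big\|_{W_n^{-1}}^2\le2\ln(1/\delta)+\ln\det W_n\quad\text{for all }n.$$
Moreover, for any $n\le T$ vectors in $\mathbb R^d$ with $\|z_i\|_2^2\le4d$,
$$\sum_{i\le n}\min\{1,\|z_i\|^2_{W_{i-1}^{-1}}\}\le2\ln\det W_n\le Q. \tag{4}$$

Put $\xi_t=r_t-\mu_{a_t}(t)$. Let $\mathcal E$ be the event that every run $I$ of consecutive observations, in any list or audit, satisfies
$$\Big|\sum_{i\in I}\xi_i\Big|\le\beta\sqrt{|I|},\qquad\Big\|\sum_{i\in I}z_i\xi_i\Big\|_{V_I^{-1}}\le\beta. \tag{5}$$
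Each observation is stored in at most one place, which is chosen before the reward is seen. For each of the $T$ possible first rounds of a run, apply the cited theorem with $\delta=T^{-2}$, once to the vectors $z_i$ and once to the scalar $1$. The replacement of the contexts adds a bias of at most $1/T$ to each $\xi_i$, which contributes at most $1$ to each left side of (5). Hence $\mathbb P(\mathcal E)\ge1-2/T$.

The proof rests on four lemmas, proved in Appendices B–E. The first shows that the index tolerates $s$ changes.

**Lemma 1.** *On $\mathcal E$, if arm $a$ changes at most $s$ times between the start of its current epoch and time $t$, then $U_a(t)\ge\mu_a(t)$.*

The second bounds the price of this tolerance.

**Lemma 2.** *On $\mathcal E$, if arm $a$ is played in $n$ learning rounds of an epoch, then the sum of $U_a(t)-\mu_a(t)$ over these rounds is at most $\sqrt{D_sn}$. Here $D_0=\Gamma$, and $D_s=\Gamma^ds^{d-1}$ for $s\ge1$.*

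The third describes a single audit.

**Lemma 3.** *On $\mathcal E$, every level-$\ell$ audit of an arm $a$ has the following properties.*

1. *The sum of $U(t)-\mu_a(t)$ over its observations is $O(\gamma^2/\varepsilon_\ell)$.*
2. *If it succeeds, then $\mu_a(t)>U(t)$ at one of its observations.*
3. *As long as $\theta_a$ has not changed since the launch, the audit is not dropped. During that time, while active, it requests every round with $a\in\mathcal A_t$ and $\mu_a(t)\ge U(t)+\varepsilon_\ell$.*

The fourth bounds the delay in detection. Call a monitoring round *$\ell$-deficient* if $\mu^*(t)\ge U(t)+\varepsilon_\ell$. Call it *$\ell$-missed* if, in addition, no audit of level at most $\ell$ obtains it.

**Lemma 4.** *There is an event $\mathcal E'$ of probability at least $1-1/T$ such that, on $\mathcal E\cap\mathcal E'$, for every phase and every $\ell\le\ell_0$, the number of $\ell$-missed rounds in the phase is $\lesssim H/q_\ell+(KH+S)n_\ell$.*

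We also need to count audits. For a fixed value of $\hat S$ and a fixed level, the number of pairs $(t,a)$ with $Z_{\ell,t,a}\le q_\ell$ is binomial. Its mean is $\varepsilon_\ell\sqrt{KHT}\ge1/2$ when $\hat S\le2T$. Chernoff's inequality and a union bound give an event $\mathcal E''$, of probability at least $1-1/T$, on which every phase with $\hat S\le2T$ satisfies
$$\#\{\text{level-}\ell\text{ audits launched}\}\lesssim\varepsilon_\ell\sqrt{KHT}\quad\text{for all }\ell\le\ell_0. \tag{6}$$

**Decomposition.** Put $\delta_t=\max\{0,\mu^*(t)-U(t)\}$. Since $\delta_t+U(t)-\mu_{b_t}(t)\ge0$,
$$\mu^*(t)-\mu_{a_t}(t)\le2\delta_t+\big(U(t)-\mu_{b_t}(t)\big)+\mathbb I(\text{an audit obtains }t)\big(U(t)-\mu_{a_t}(t)\big).$$
The first two terms are determined before the coin of round $t$ is tossed. Therefore
$$R(T)\le2+\mathbb E\Big[4\sum_{\text{monitoring}}\delta_t+2\sum_{\text{learning}}\big(U(t)-\mu_{b_t}(t)\big)+\sum_{\text{obtained}}\big(U(t)-\mu_{a_t}(t)\big)\Big]. \tag{7}$$
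Each sum is at most $2T$, so the complement of $\mathcal E\cap\mathcal E'\cap\mathcal E''$ contributes $O(1)$. From now on we work on this intersection.

**Number of phases.** An epoch that ends with an alarm contains a change, because otherwise (5) puts the true vector in $\Theta_a$.

Now consider a success on arm $a$. By Lemma 3(2) and Lemma 1, one of its observations lies in an epoch of $a$ with at least $s+1$ changes. A success restarts the arm and deletes all audits, so different successes give different epochs.

A phase thus has at most $S$ alarms and at most $S/(s+1)$ successes. It can be ended by step 4 only if $\hat S<S$. Hence $\hat S\le2S$ throughout, and there are $O(\log T)$ phases.

Fix a phase. By (3) and the inequality $\Psi(K,\hat S)\le2\Psi(K,S)$,
$$D_s\le\Gamma\min\{K,\hat S\}^{1-1/d},\qquad KH\le2\Gamma\Psi. \tag{8}$$

**Learning rounds.** The phase contains at most $K+\hat S+H\le3\max\{K,\hat S\}$ epochs. By Lemma 2, (8) and the Cauchy–Schwarz inequality, its share of the second sum in (7) is at most $\sqrt{6\Gamma\Psi T}$.

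**Rounds obtained by audits.** By Lemma 3(1) and (6), its share of the third sum is $\lesssim d^2\sqrt{KHT}$.

**Failures of optimism.** Since $\delta_t\le1$,
$$\delta_t\le T^{-1/2}+\sum_{\ell\le\ell_0}2\varepsilon_\ell\,\mathbb I(\delta_t\ge\varepsilon_\ell).$$
Let $F_\ell$ be the number of $\ell$-deficient rounds in the phase. By (6), the number of rounds obtained by audits of level at most $\ell$ is
$$\lesssim\sum_{\ell'\le\ell}\varepsilon_{\ell'}\sqrt{KHT}\,n_{\ell'}\lesssim d^2\sqrt{KHT}/\varepsilon_\ell .$$
Combining this with Lemma 4 and $F_\ell\le T$ gives
$$\varepsilon_\ell F_\ell\lesssim d^2\sqrt{KHT}+\min\Big\{\varepsilon_\ell T,\ \frac{d^2(KH+S)}{\varepsilon_\ell}\Big\}\lesssim d^2\sqrt{(KH+S)T}.$$

Finally, use (8), $S\le\Psi$ and $\Gamma\lesssim d^4$. Each of the three sums in (7) is $\lesssim d^4\sqrt{\Psi T}$ in each phase. Summing over the phases proves the theorem. ∎

### B Proof of Lemma 1

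For a positive definite $V$ and $\lambda\ge0$, define the seminorm
$$[h]_{V,\lambda}=\min_{p+q=h}\big(\|p\|_V+\sqrt\lambda\,\|q\|_2\big).$$
This is Peetre's $K$-functional for the two norms. It is nondecreasing in $V$ and in $\lambda$. It is at most $\sqrt\lambda\|h\|_2$, so it vanishes when $\lambda=0$. We first establish three properties.

Let $z\in[1,2]^d$ and suppose that $\lambda\|z\|^2_{V^{-1}}\le\kappa^2$. Since also $\|z\|_2\le\kappa$, applying the Cauchy–Schwarz inequality to $p$ and $q$ gives
$$\sqrt\lambda\,z^\top h\le\kappa\,[h]_{V,\lambda}. \tag{P1}$$

Under the same assumptions, let $h'\ge h$ coordinatewise and $z^\top h\ge0$. Then $\|h'-h\|_2\le z^\top(h'-h)\le z^\top h'$. The triangle inequality and (P1) give
$$[h]_{V,\lambda}\le(1+\kappa)\,[h']_{V,\lambda}. \tag{P2}$$

Finally, let $0\preceq W\preceq V$, $\lambda_k(W)\ge\lambda/2>0$ and $\nu=\lambda_{k+1}(V)$. We claim that
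$$[h]_{V,\lambda}\le6\big(\|h\|_W+[h]_{V,\nu}\big). \tag{P3}$$
If $\nu\ge\lambda/4$, the left side is at most $2[h]_{V,\nu}$. Otherwise, let $F$ be the span of the top $k$ eigenvectors of $V$, and write $h=f+w$ with $f\in F$ and $w\in F^\perp$. Projecting any decomposition $h=p+q$ onto $F^\perp$ shows that $\|w\|_V\le[h]_{V,\nu}$.

If $f\ne0$, the space $\operatorname{span}(f)\oplus F^\perp$ has dimension $d-k+1$. It therefore contains a unit vector $v$ with $\|v\|_W\ge\sqrt{\lambda/2}$. Splitting $v$ into its two components gives
$$\sqrt{\lambda/2}\le\|f\|_W/\|f\|_2+\sqrt\nu .$$
Since $1/\sqrt2-1/2>1/5$, we obtain $\sqrt\lambda\|f\|_2\le5\|f\|_W\le5\|h\|_W+5\|w\|_V$. This also holds when $f=0$. Now (P3) follows from $[h]_{V,\lambda}\le\|w\|_V+\sqrt\lambda\|f\|_2$.

**Consequences of the tests.** If $\ell_a(t)=1$, then $U_a(t)\ge1$ and there is nothing to prove. Otherwise the list of level $\ell=\ell_a(t)-1$ certifies $x_t$. Fix $\theta\in\Theta_a$. Let $D$ be the cell of $x_t$, and put
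$$z=Dx_t,\qquad h_*=D^{-1}(\theta_a(t)-\theta),\qquad h_i=D^{-1}(\theta_a(t_i)-\theta),$$
where $t_i$ is the time of the $i$-th entry of the list. It suffices to show $z^\top h_*\le\varepsilon_\ell$, and we may assume $z^\top h_*>0$.

The $h_i$ are nonincreasing in $i$ and change at most $s$ times. They satisfy $h_i\ge h_*$ and $\|h_i\|_2\le\sqrt d$. Subtracting (5) from (1) shows that every run $I$ satisfies
$$\Big|\sum_{i\in I}z_i^\top h_i\Big|\le2\beta\sqrt{|I|}. \tag{9}$$
If $h_i=g$ throughout $I$, the same subtraction gives $\|(V_I-\mathbf I_d)g\|_{V_I^{-1}}\le2\beta$, and so
$$\|g\|_{V_I}\le2\beta+\sqrt d\le3\beta. \tag{10}$$
For $s=0$, apply (10) to the whole list. This gives $z^\top h_*\le3\beta\|z\|_{V_I^{-1}}\le\varepsilon_\ell$, as required.

**One vector from each window.** Let $s\ge1$, and let $\bar z$ be the mean of the $z_i$ over $J_1$. By monotonicity, the mean of $z_i^\top h_i$ over $J_1$ lies between the values of $\bar z^\top h_i$ at the last and first entries of $J_1$. Hence it equals $\bar z^\top g_1$ for some convex combination $g_1$ of those two vectors $h_i$. By (9),
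$$\sqrt{\omega_1}\,|\bar z^\top g_1|\le2\beta .$$

For $k\ge2$, condition (C2) supplies $s+1$ disjoint blocks. At least one of them, say $I_k$, contains no change. Let $g_k$ be the value of $h_i$ on $I_k$. Since $I_k$ precedes $J_{k-1}$,
$$g_d\ge g_{d-1}\ge\dots\ge g_1\ge h_* .$$
In particular, $z^\top g_k>0$ for all $k$.

**Recursion.** Put $\nu_k=\lambda_{k+1}(V_k)$ and $\Phi_k=[g_k]_{V_k,\nu_k}$ for $1\le k\le d$. Then $\Phi_d=0$.

For $k\ge2$ we have $\nu_{k-1}\le1+4d\omega_{k-1}\le5d\omega_k$, so (C1) gives $\nu_{k-1}\|z\|^2_{V_k^{-1}}\le\kappa^2$. Apply, in order, $V_{k-1}\preceq V_k$, then (P2), then (P3) with $W=V_{I_k}$ together with (10):
$$\Phi_{k-1}\le[g_{k-1}]_{V_k,\nu_{k-1}}\le(1+\kappa)[g_k]_{V_k,\nu_{k-1}}\le G(3\beta+\Phi_k).$$

For $k=1$, take $W=\omega_1\bar z\bar z^\top\preceq V_1$, which has $\lambda_1(W)\ge\omega_1$. By (C1), (P1) and (P3),
$$\Phi_0:=\sqrt{\omega_1}\,z^\top g_1\le\kappa[g_1]_{V_1,\omega_1}\le G(3\beta+\Phi_1).$$

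Unrolling the recursion and using $G\ge6$ gives $\Phi_0\le3\beta(G+\dots+G^d)\le4\beta G^d$. Therefore
$$z^\top h_*\le z^\top g_1\le4\beta G^d/\sqrt{\omega_1}\le\varepsilon_\ell .\qquad∎$$

### C Proof of Lemma 2

We first show that a level-$\ell$ list has at most $P/\varepsilon_\ell^2$ entries, where $P=9\beta^2Q$ if $s=0$ and $P=2BN^{d-1}$ if $s\ge1$. By construction, no entry is certified by the entries before it. For $s=0$, the bound follows at once from (4).

Let $s\ge1$, and suppose that the list reaches length $2\omega_d$. For each position $j\in(\omega_d,2\omega_d]$, let $J_k(j)$ be the $\omega_k$ entries before $j$. For each $k$, divide these $\omega_d$ positions into consecutive chunks of length $\omega_k$.

*Failures of (C1).* The window $J_k(j)$ contains all earlier positions in the chunk of $j$. Since $\Lambda\le\omega_k$, inequality (4) shows that at most $Q\omega_k/\Lambda=\omega_k/(4d)$ positions in a chunk violate (C1) at $k$. Summing over $k$, at most $\omega_d/4$ positions violate (C1).

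*Failures of (C2).* Fix $k\ge2$. Give position $j$ the colour $\lfloor\log_2\lambda_k(V_{J_{k-1}(j)})\rfloor$. These eigenvalues lie in $[1,1+4dT]$, so there are at most $L$ colours.

Within a chunk, each residue class modulo $\omega_{k-1}$ has $N$ positions. If $j'<j$ lie in the same class, then $J_{k-1}(j')$ is a block of $J_k(j)$ other than the last. So $j$ satisfies (C2) at $k$ whenever $s+1$ earlier members of its class have its colour. At most $(s+1)L=N/(2d)$ members of each class can fail. Summing over $k$, fewer than $\omega_d/2$ positions violate (C2).

Some position therefore satisfies both conditions, which is a contradiction. This proves the bound on the length.

Now let $n\ge1$. Set aside the last of the $n$ rounds, which contributes at most $2$. Choose $\bar\theta$ in the set $\Theta_a$ as it stood just before that round. This set is nonempty and is contained in all its earlier versions in the epoch. For each list $I$ at that time, of level $\ell$, inequalities (1) and (5) give
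$$\sum_{t\in I}\big(U_a(t)-\mu_a(t)\big)\le\sum_{t\in I}\big(x_t^\top\bar\theta-\mu_a(t)\big)+2\varepsilon_\ell|I|\le(2\beta+2\sqrt P)\sqrt{|I|}.$$
Let $Y$ bound the number of lists, so that $Y=L$ if $s=0$ and $Y=L^{d+1}$ otherwise. By the Cauchy–Schwarz inequality, the total is at most $6\sqrt{PYn}$.

For $s=0$, we have $36PY=16200\,d^2L^3\le\Gamma$. For $s\ge1$, the bounds $B\le17\beta^2G^{2d}$ and $N\le4dLs$ give
$$36PY\le7650\,L\,(4dL^2G^2)^ds^{d-1}\le\Gamma^ds^{d-1}.\qquad∎$$

### D Proof of Lemma 3

For (1), the audit had not been dropped before its last observation. By (2) and (5), the sum is at most $(\gamma+\beta)\sqrt{n_\ell}+2$.

For (2), a successful audit satisfies
$$\sum_{t\in I}\big(\mu_a(t)-U(t)\big)\ge n_\ell\varepsilon_\ell-(\gamma+\beta)\sqrt{n_\ell}\ge(\gamma-\beta)\sqrt{n_\ell}>0.$$

For (3), while $\theta_a$ is constant, (5) gives $\|\hat\theta-\theta_a\|_{V_I}\le\beta+\sqrt d\le2\beta$. This proves the statement about requests. It also shows that each obtained round satisfies
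$$\mu_a(t)-U(t)\ge\varepsilon_\ell-4\beta\|x_t\|_{V_I^{-1}},$$
where $I$ consists of the earlier observations of the audit. Since $\|x_t\|_2\le1$, we may sum over the first $i$ observations using (4) and (5). The left side of (2) is then at least $i\varepsilon_\ell-4\beta\sqrt{iQ}-\beta\sqrt i\ge i\varepsilon_\ell-\gamma\sqrt i$. So the audit is not dropped. ∎

### E Proof of Lemma 4

Put two rounds in the same *group* if they have the same optimal arm and lie in the same stationary segment of that arm. The groups are deterministic.

**An auxiliary run.** Fix $t_0\le t_1$ and a level $\ell$. The auxiliary run starts at $t_0$ with the algorithm's current lists and parameters and with no audits. It uses the same random variables and follows Algorithm 1, with two exceptions. The phase never ends, and a successful audit is removed with no other effect.

Let $\mathcal G$ be generated by all noise variables, all fair coins, and all $Z_{\ell',t,a}$ with $t<t_0$. In the auxiliary run, audits never affect the lists. So its indices $U(t)$ and its deficient rounds are $\mathcal G$-measurable, and so is $q_\ell$.

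Order the labels with launch time at least $t_0$ lexicographically. By the priority rule, an audit is never affected by audits with later labels. Hence the rounds obtained by audits preceding a given label are determined by $\mathcal G$ and the variables $Z$ of the preceding labels.

For $t\in[t_0,t_1]$, call the label $(\ell,t,a_t^*)$ *ripe* if the group of $t$ contains at least $n_\ell$ rounds in $[t,t_1]$ that are $\ell$-deficient and are not obtained by preceding audits.

Reveal the variables $Z$ in label order. Whether a label is ripe is known before its own variable is revealed. Put $m_\ell=\lceil4\ln T/q_\ell\rceil$. Given $\mathcal G$, the probability that at least $m_\ell$ labels are ripe and none of them is launched is at most $(1-q_\ell)^{m_\ell}\le T^{-4}$. Let $\mathcal E'$ be the event that this happens for no choice of $(t_0,t_1,\ell)$. Then $\mathbb P(\mathcal E')\ge1-1/T$.

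**The actual run.** Cut each phase after every success, and call the pieces *eras*. A phase has at most $H+1\le2H$ eras, and each era starts with no audits.

Consider an era $[t_0,t_1+1]$ with at least two rounds. No audit succeeds in $[t_0,t_1]$, so the actual and auxiliary runs agree there.

Suppose that a ripe label were launched. By Lemma 3(3), the audit would not be dropped during that stationary segment. While active, it would request and obtain each of the rounds in the definition of ripeness. It would therefore succeed by time $t_1$, which is impossible. On $\mathcal E'$, there are thus fewer than $m_\ell$ ripe labels.

Every $\ell$-missed round $t\in[t_0,t_1]$ gives a ripe label, unless it is among the last $n_\ell$ such rounds of its group in $[t_0,t_1]$. An era containing $S'$ changes meets at most $K+S'$ groups. Counting its last round as well, the era has at most $m_\ell+(K+S')n_\ell$ rounds that are $\ell$-missed. This bound also holds for an era of one round. Summing over the eras gives $2Hm_\ell+(2KH+S)n_\ell$. ∎

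### F Proof of Theorem 2

Let $p=d-1$, let $b\ge1$ be an integer, and put $A=2pb+1$. On the set $\mathcal P=\{v\in\mathbb R^p:v\ge0,\ \sum_iv_i\le pb\}$, define
$$x(v)=\frac1{pb}\Big(v_1,\dots,v_p,\ pb-\sum_iv_i\Big).$$
This is an affine bijection onto the simplex. Order the grid $\{0,\dots,b-1\}^p$ lexicographically. The following lemma is proved in Appendix G.

**Lemma 5.** *For every grid point $j$ there are vectors $\phi^j_u\in[-A^p,A^p]^d$, indexed by the grid points $u$, with the following properties. They are coordinatewise nonincreasing in $u$, they change at most $p(b-1)$ times, and $x(u)^\top\phi_u^j=\mathbb I(u=j)$.*

**The instance.** Put
$$m=\min\{K,S\},\quad b=\lceil m^{1/d}\rceil,\quad k=\max\{1,\lfloor m^{1-1/d}/d\rfloor\},\quad \bar c=\max\{1,\lfloor S/(2K)\rfloor\},$$
$$n=\bar ck,\qquad\tau=\lfloor T/n\rfloor,\qquad\Delta=\tfrac14\sqrt{K/\tau}.$$
Then $k\le b^p$, $n\le\bar cm\le S$ and $\tau\ge T/(2n)$.

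The horizon consists of $\bar c$ cycles. Each cycle has $k$ steps of $\tau$ rounds, and any leftover rounds prolong the final step. Let $u^1,\dots,u^k$ be the first $k$ grid points. The user in step $i$ of every cycle is $x(u^i)$.

Independently for each cycle, draw distinct arms $\alpha_1,\dots,\alpha_k$ uniformly at random. Put $y_c=1-(2c-1)\Delta A^p$. In step $i$ of cycle $c$, arm $\alpha_j$ has preference vector
$$y_c\mathbf 1+\Delta\phi^{u^j}_{u^i},$$
and every other arm has preference vector $y_c\mathbf 1$. Lowering all arms between cycles follows the idea of the context-free lower bound of Seznec et al. (2020).

**Admissibility.** All coordinates in cycle $c$ lie in $[1-2c\Delta A^p,\ 1-2(c-1)\Delta A^p]$. Together with Lemma 5, this shows that the instance is fading.

Next, $A\le4dm^{1/d}$, so $\bar cA^p\le(4d)^{d-1}S$. Also $\Delta^2\le KS/(8T)$. The assumption on $T$ therefore gives $2\bar c\Delta A^p\le1$, and all vectors lie in $[0,1]^d$.

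A cycle contains no changes if $k=1$, and at most $kp(b-1)\le m$ changes otherwise. The total number of changes is at most $\bar cm+(\bar c-1)K\le S$.

**Regret.** In step $i$, arm $\alpha_i$ has mean $y_c+\Delta$ and all other arms have mean $y_c$. Condition on the best arms of all earlier steps and on the history before this step. That history does not depend on later best arms. So $\alpha_i$ is uniform on a set of $K'=K-i+1$ arms. Since $k=1$ or $k\le K/2$, we have $K'\ge\max\{2,K/2\}$.

We finish with the argument of Auer et al. (2002). Let $N_a$ count the plays of arm $a$ in the $\tau$ rounds of the step. Let $\mathbb E_a$ refer to the case $\alpha_i=a$, and let $\mathbb E_0$ refer to the case in which all means equal $y_c$. The Kullback–Leibler divergence from the latter law to the former is $\Delta^2\mathbb E_0N_a/2$. Pinsker's inequality gives
$$\mathbb E_aN_a\le\mathbb E_0N_a+\frac{\tau\Delta}2\sqrt{\mathbb E_0N_a}.$$
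By Jensen's inequality, the average over the $K'$ candidates is at most
$$\frac\tau{K'}+\frac{\tau\Delta}2\sqrt{\frac\tau{K'}}\le\frac{3\tau}4 .$$
Each step therefore has expected regret at least $\Delta\tau/4=\sqrt{K\tau}/16$.

Since $K\bar c\ge\max\{K,S\}/4$ and $k\ge m^{1-1/d}/(2d)$, we have $Kn\ge\Psi/(8d)$. The regret averaged over the random instance is at least
$$\frac{n\sqrt{K\tau}}{16}\ge\frac1{16}\sqrt{\frac{KnT}2}\ge\frac1{64}\sqrt{\frac{\Psi T}d}.$$
Some fixed instance has at least this regret. ∎

### G Proof of Lemma 5

For $u\ne j$, let $e(u)$ be the first position at which $u$ and $j$ differ, and put $e(j)=p$. Define the affine function
$$f_u(v)=\mathbb I(u=j)+\sum_{i\le e(u)}A^{p-i}(v_i-u_i),\qquad v\in\mathcal P .$$
Let $\phi_u^j$ be the vector of its values at the $d$ vertices of $\mathcal P$, so that $f_u(v)=x(v)^\top\phi^j_u$. Clearly $f_u(u)=\mathbb I(u=j)$. Since $|v_i-u_i|\le pb=(A-1)/2$, we have $|f_u|\le1+(A^p-1)/2\le A^p$ on $\mathcal P$.

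Let $u'$ be the successor of $u$, and let $i$ be the first position at which they differ. Then $u'_i=u_i+1$.

If $u$ differs from $j$ before position $i$, then $e(u)=e(u')<i$, and $f_u=f_{u'}$.

Otherwise $e(u)\ge i$ and $e(u')\ge i$. In that case, on $\mathcal P$,
$$f_u-f_{u'}\ge A^{p-i}-2pb\sum_{i'>i}A^{p-i'}-1=0 .$$
Hence $\phi^j_{u'}\le\phi^j_u$ in both cases.

A change can occur only in the second case. There, $u$ agrees with $j$ before position $i$, has $u_i\le b-2$, and has all later digits equal to $b-1$. For each $i$ there are $b-1$ such points, so there are at most $p(b-1)$ changes. ∎
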